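\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\MTP}{MTP$_2$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\adj}{adj}

\title{Learning Gaussian Graphical Models under Total Positivity:\\
A Short Proof of Consistency without Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of recovering the graph of a Gaussian distribution that is multivariate totally positive of order 2 (\MTP). Wang, Roy and Uhler showed that this can be done without tuning, by deleting an edge whenever a partial correlation computed on a random batch of the data is negative. The difficulty in their proof is that the batches overlap, which they handle with overlap estimates, a Taylor expansion and the Berry--Esseen theorem. We give a short, self-contained proof of their theorem that needs none of these. Following an idea of Hoeffding, one application of Jensen's inequality replaces the overlapping batches by disjoint ones, on which the relevant signs are independent fair coins. The proof also gives explicit constants, improves the exponent in the error probability, and shows that the eigenvalue assumption can be dropped.
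\end{abstract}

\section{Introduction}
\label{sec:intro}

A Gaussian graphical model records which pairs among $p$ variables remain dependent when all the others are held fixed. Most methods for recovering this graph from $N$ samples involve a threshold or a penalty, and their guarantees apply only when that parameter is matched to unknown features of the distribution.

\citet{WRU20} showed that such matching can be avoided for \MTP{} distributions, whose partial correlations are all non-negative. Their algorithm tests each pair of nodes many times, each time on a new random batch of $N^\gamma$ samples, and separates the pair as soon as it sees a negative empirical partial correlation. Their main theorem states that this recovers the graph with high probability for every $\gamma\in(\frac34,1)$.

The hard step is to show that a non-edge is unlikely to survive all of its tests. As \citet{WRU20} point out, this would be easy if the batches were disjoint. To deal with the overlaps, they bound the intersections of the batches, linearize each empirical partial correlation, and control the remainder through its Hessian. They then split each linear term into a shared and a private part, bound the shared parts, and apply the Berry--Esseen theorem to the private parts. This takes four auxiliary lemmas and a further argument to combine them (their Appendix~B).

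Our starting point is that the tests are already independent \emph{given the data}, however much the batches overlap. Their conditional probabilities depend only on the distribution of a single batch. These probabilities can therefore be computed just as well from batches that are coupled to be disjoint, and Jensen's inequality finishes the argument.

This paper contributes the following:
\begin{enumerate}
\item[1)] a proof of the theorem of \citet{WRU20}, for the same algorithm, in which the analysis of overlaps is replaced by a lemma of a few lines;
\item[2)] a treatment of each individual test through its sign alone, so that neither covariance matrices nor partial correlations have to be approximated;
\item[3)] as a by-product, an explicit error bound that is stronger than the original one and does not involve the eigenvalues of the covariance matrix.
\end{enumerate}

\section{Preliminaries and Related Work}
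\label{sec:pre}

\paragraph{Gaussian graphical models:}
Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is a positive definite $p\times p$ matrix, and let $\Theta:=\Sigma^{-1}$. The graph $G$ on $[p]=\{1,\dots,p\}$ joins distinct nodes $i,j$ when $\Theta_{ij}\ne0$. We write $\adj_i(G)$ for the set of neighbors of $i$ and $d$ for the maximum degree. For $S\subseteq[p]\setminus\{i,j\}$, the partial correlation is
\begin{equation}\label{eq:rho}
\rho_{ij\mid S}:=-\frac{\Omega_{ij}}{\sqrt{\Omega_{ii}\Omega_{jj}}},
\qquad\text{where $\Omega$ is the precision matrix of } X_{S\cup\{i,j\}}.
\end{equation}
Equivalently, by block inversion, it is the correlation between the residuals of $X_i$ and $X_j$ after regression on $X_S$. We will use the local Markov property:
\begin{equation}\label{eq:markov}
\rho_{ij\mid S}=0\qquad\text{whenever}\quad \adj_i(G)\subseteq S\subseteq[p]\setminus\{i,j\}.
\end{equation}
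Indeed, $(\Theta X)_i/\Theta_{ii}$ differs from $X_i$ by a linear function of $X_S$, and it is uncorrelated with every $X_b$, $b\ne i$, because $\Theta\Sigma=I$. So it is the residual of $X_i$, and it is uncorrelated with the residual of $X_j$.

The data $\hat X=(x^{(1)},\dots,x^{(N)})$ are independent copies of $X$. A \emph{batch} is a set $B\subseteq[N]$ of size $M$. For $M\ge|S|+2$, the empirical partial correlation $\hat\rho_{ij\mid S}(B)$ is defined by \eqref{eq:rho} with $M^{-1}\sum_{t\in B}x^{(t)}(x^{(t)})^T$ in place of $\Sigma$. It is the cosine of the angle between the two vectors of least squares residuals computed on $B$.

\paragraph{\MTP{} distributions:}
The distribution of $X$ is \MTP{} exactly when $\Theta_{ij}\le0$ for all $i\ne j$ \citep{KR83}. We assume this sign condition throughout, and the reader may take it as the definition.

\paragraph{Algorithms for learning Gaussian graphical models:}
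The algorithm of \citet{WRU20} searches through conditioning sets in the manner of the PC algorithm. In their analysis of the PC algorithm, \citet{KB07} use the observation of \citet{F24} that an empirical partial correlation is distributed as an ordinary empirical correlation based on fewer samples. We use the same reduction. Recovery without eigenvalue bounds is known for other estimators, both in general \citep{MVL20} and under \MTP{} \citep{KKMM20}. Later work under \MTP{}, such as \citet{YCP23} and \citet{EAR26}, also concerns other estimators. The only earlier proof of Theorem~\ref{thm:main} known to us is the original one. We keep its division into false negatives and false positives, its choice of conditioning sets, and its monotonicity lemma, which we reprove as Lemma~\ref{lem:mono}.

\paragraph{Overlapping and disjoint subsamples:}
\citet[Section~5]{H63} bounded the moment generating function of a U-statistic by writing the statistic as an average, over permutations, of averages over disjoint blocks, and then applying Jensen's inequality. Lemma~\ref{lem:batch} is an adaptation of this argument, with a different kernel on each block. Comparisons with disjoint subsamples also underlie the error bounds for stability selection \citep{MB10,SS13}. Closest to our use is the work of \citet{QYLY24} on majority votes over random subsamples. They use U-statistics to obtain errors that decay exponentially in the number of subsamples and in the ratio $N/M$. What we add is the observation that this device, applied directly to signs, removes the main difficulty from Theorem~\ref{thm:main}.

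\section{Algorithm and Consistency Guarantees}
\label{sec:alg}

Algorithm~\ref{alg:mtp2} restates the procedure of \citet{WRU20}. As in their analysis, each batch is a uniformly random subset of $[N]$ of size $M$, drawn independently of the data and of the other batches. The batch size $M$ is $N^\gamma$, rounded in either direction. The two inner loops may be run in any order.

\begin{algorithm}[ht]
\caption{The sign-testing algorithm of \citet{WRU20}}
\label{alg:mtp2}
\textbf{Input:} Data $\hat X$ and batch size $M$.\qquad
\textbf{Output:} A graph $\hat G$ on $[p]$.
\begin{algorithmic}[1]
\STATE Let $\hat G$ be the complete graph.
\FOR{rounds $\ell=0,1,2,\dots$}
\FOR{each ordered pair $(i,j)$ that, on its turn, is adjacent in $\hat G$ with $|\adj_i(\hat G)\setminus\{j\}|\ge\ell$}
\FOR{each $S\subseteq\adj_i(\hat G)\setminus\{j\}$ of size $\ell$ and each $k\in[p]\setminus(S\cup\{i,j\})$}
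\STATE Draw a batch $B$. If $\hat\rho_{ij\mid S\cup\{k\}}(B)<0$, delete $i-j$ and go to the next pair.
\ENDFOR
\ENDFOR
\STATE Stop if $|\adj_i(\hat G)\setminus\{j\}|<\ell$ for all $(i,j)$ adjacent in $\hat G$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The theorem was stated under the following three conditions.

\begin{condition}\label{cd:eigen}
All principal submatrices of $\Sigma$ of order at most $d+4$ have their eigenvalues in a fixed interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$.
\end{condition}

\begin{condition}\label{cd:signal}
For a constant $c_\rho>0$, every edge $(i,j)$ of $G$ satisfies
$\rho_{ij\mid[p]\setminus\{i,j\}}\ge c_\rho\sqrt{(\log p)/N^{3/4}}$.
\end{condition}

\begin{condition}\label{cd:size}
The number of nodes is at least $N^{1/8}+d+2$.
\end{condition}

\begin{theorem}[Wang, Roy and Uhler]\label{thm:main}
Let the maximum degree $d$ be a constant, and suppose that Conditions~\ref{cd:eigen}--\ref{cd:size} hold with $c_\rho$ large enough. For each $\gamma\in(\frac34,1)$ there are $\tau,C>0$, depending only on $(c_\rho,\sigma_{\max},\sigma_{\min},d,\gamma)$, such that the output of Algorithm~\ref{alg:mtp2} satisfies
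\[
\Pr(\hat G=G)\ \ge\ 1-p^{-\tau}-p^2\exp\bigl(-CN^{\frac{1-\gamma}{2}\wedge(4\gamma-3)}\bigr).
\]
\end{theorem}

\begin{remark}\label{rmk:strong}
We prove a stronger statement. Under Conditions~\ref{cd:signal} and~\ref{cd:size} alone, if $c_\rho^2>8(d+3)$, then
\begin{equation}\label{eq:strong}
\Pr(\hat G\ne G)\le p^{-\tau}+p^2e^{-CN^a},
\end{equation}
where
\[
a:=(1-\gamma)\wedge\frac18,\qquad
\tau:=\frac{c_\rho^2}{8}-d-3,\qquad
C:=\frac1{12(d+1)}.
\]
This implies Theorem~\ref{thm:main}, since $a>\frac{1-\gamma}{2}$ for every $\gamma\in(\frac34,1)$.
\end{remark}

\paragraph{Proof of Theorem~\ref{thm:main}:}
We bound the two kinds of error separately and then follow the algorithm on the event that neither occurs. The three intermediate statements below are proved in Appendices~\ref{app:batch}--\ref{app:fn}.

A \emph{test} is a quadruple $(i,j,S,k)$ in which $i,j,k$ are distinct nodes outside $S$. The algorithm performs each test at most once. We may therefore draw an independent batch $B$ for every test in advance, without changing the distribution of the output. We call the test \emph{negative} if $\hat\rho_{ij\mid S\cup\{k\}}(B)<0$, whether or not the algorithm reaches it. Define the events
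\begin{align*}
\cA_1&:=\{\text{no test $(i,j,S,k)$ with $(i,j)\in G$ and $|S|\le d$ is negative}\},\\
\cA_2&:=\{\text{for every non-edge $(i,j)$ of $G$, some test $(i,j,\adj_i(G),k)$ is negative}\}.
\end{align*}
All the tests involved are almost surely well defined when $M\ge d+3$, and no other tests will matter. The first event protects the edges of $G$.

\begin{theorem}[False negative rate]\label{thm:fn}
Let $d+3\le M\le N$, and suppose that $\rho_{ij\mid[p]\setminus\{i,j\}}\ge\kappa>0$ for every edge $(i,j)$ of $G$. Then $\Pr(\cA_1^c)\le p^{d+3}e^{-\kappa^2(M-d-1)/2}$.
\end{theorem}

This is a union bound over tests, with a Chernoff bound for each. The second event forces the removal of all other edges.

\begin{theorem}[False positive rate]\label{thm:fp}
Let $d+3\le M\le N$ and $p\ge d+3$, and put $K:=\lfloor N/M\rfloor\wedge(p-d-2)$. Then $\Pr(\cA_2^c)\le p^2e^{-K/3}$.
\end{theorem}

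By symmetry, each test appearing in $\cA_2$ is negative with probability exactly $\frac12$. The dependence between these tests is handled by the next lemma, which uses nothing about Gaussian distributions.

\begin{lemma}\label{lem:batch}
Let $KM\le N$. For each $k\in[K]$ and each fixed batch $B$, let $\phi_k(B)\in\{0,1\}$ be a function of the samples $(x^{(t)})_{t\in B}$ with $\Pr(\phi_k(B)=1)=\frac12$. If $B_1,\dots,B_K$ are uniformly random batches, independent of each other and of the data, then
\[
\Pr\bigl(\phi_k(B_k)=0\ \text{ for all }k\in[K]\bigr)\le e^{-K/3}.
\]
\end{lemma}

Disjoint batches would give the probability $2^{-K}$. Thus, as long as there is room for $K$ disjoint batches, drawing them independently costs only a constant factor in the exponent. We can now complete the argument.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove \eqref{eq:strong}. Either rounding gives $N^\gamma/2\le M\le2N^\gamma$ and $M\le N$, and Condition~\ref{cd:size} gives $p\ge d+3$. If $M\le2d+2$, then $N^a\le2M\le4(d+1)$, so the right side of \eqref{eq:strong} exceeds $p^2e^{-1/3}>1$. We may therefore assume that $M\ge2d+3$.

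We first show that $\hat G=G$ on $\cA_1\cap\cA_2$. By $\cA_1$, no edge of $G$ is deleted in a round $\ell\le d$. Let $(i,j)$ be a non-edge of $G$, and put $S:=\adj_i(G)$. During these rounds, $S\subseteq\adj_i(\hat G)\setminus\{j\}$. Hence, unless $i-j$ is deleted first, the algorithm continues to round $|S|\le d$ and performs every test $(i,j,S,k)$. One of these is negative by $\cA_2$, so $i-j$ is deleted in either case. It follows that the algorithm either stops by round $d$ with $\hat G=G$, or enters round $d+1$ with $\hat G=G$. In the second case no pair qualifies for testing, and it stops at the end of that round.

Theorems~\ref{thm:fn} and~\ref{thm:fp}, with $\kappa^2=c_\rho^2(\log p)/N^{3/4}$, now give
\begin{equation}\label{eq:finite}
\Pr(\hat G\ne G)\le p^{d+3}e^{-\kappa^2(M-d-1)/2}+p^2e^{-K/3}.
\end{equation}
Since $M-d-1\ge M/2\ge N^{3/4}/4$, the first term is at most $p^{d+3-c_\rho^2/8}=p^{-\tau}$. Since $\lfloor N/M\rfloor\ge N/(2M)\ge N^{1-\gamma}/4$ and $p-d-2\ge N^{1/8}$, we have $K\ge N^a/4$. So the second term is at most $p^2e^{-N^a/12}\le p^2e^{-CN^a}$.
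\end{proof}

\section{Discussion}
\label{sec:discuss}

We have obtained the consistency theorem of \citet{WRU20} from linear algebra and the inequalities of Markov and Jensen. Condition~\ref{cd:eigen} is not needed because the distribution of each sign depends only on the true partial correlation and the degrees of freedom. The exponent $4\gamma-3$ disappears because intersections of batches are never estimated. In particular, the value $\gamma=7/9$, at which the original exponent attains its maximum $1/9$, plays no special role in \eqref{eq:strong}: there the exponent is $1/8$ for all $\gamma\in(\frac34,\frac78]$.

The two terms in \eqref{eq:finite} show what the batch size does. A large $M$ protects the true edges, and a large $N/M$ removes the false ones. Like the original bound, ours is informative only when $\log p$ is at most a small power of $N$. The proof uses at most $\lfloor N/M\rfloor$ of the tests available for each non-edge, and we leave open how much the remaining tests help when $p$ is very large.

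\begin{thebibliography}{99}

\bibitem[Echave-Sustaeta Rodr\'iguez et~al.(2026)]{EAR26}
I.~Echave-Sustaeta Rodr\'iguez, A.~Abiad, and F.~R\"ottger.
Learning Gaussian graphical models under total positivity via spectral graph sparsification.
arXiv:2605.17154, 2026.

\bibitem[Fisher(1924)]{F24}
R.~A. Fisher.
The distribution of the partial correlation coefficient.
\emph{Metron}, 3:329--332, 1924.

\bibitem[Hoeffding(1963)]{H63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kalisch and B\"uhlmann(2007)]{KB07}
M.~Kalisch and P.~B\"uhlmann.
Estimating high-dimensional directed acyclic graphs with the PC-algorithm.
\emph{Journal of Machine Learning Research}, 8:613--636, 2007.

\bibitem[Karlin and Rinott(1983)]{KR83}
S.~Karlin and Y.~Rinott.
M-matrices as covariance matrices of multinormal distributions.
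\emph{Linear Algebra and its Applications}, 52/53:419--438, 1983.

\bibitem[Kelner et~al.(2020)]{KKMM20}
J.~Kelner, F.~Koehler, R.~Meka, and A.~Moitra.
Learning some popular Gaussian graphical models without condition number bounds.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:1905.01282.

\bibitem[Meinshausen and B\"uhlmann(2010)]{MB10}
N.~Meinshausen and P.~B\"uhlmann.
Stability selection.
\emph{Journal of the Royal Statistical Society, Series B}, 72:417--473, 2010.

\bibitem[Misra et~al.(2020)]{MVL20}
S.~Misra, M.~Vuffray, and A.~Y. Lokhov.
Information theoretic optimal learning of Gaussian graphical models.
In \emph{Conference on Learning Theory}, pages 2888--2909, 2020.

\bibitem[Qian et~al.(2024)]{QYLY24}
H.~Qian, D.~Ying, H.~Lam, and W.~Yin.
Subsampled ensemble can improve generalization tail exponentially.
arXiv:2405.14741, 2024.

\bibitem[Shah and Samworth(2013)]{SS13}
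R.~D. Shah and R.~J. Samworth.
Variable selection with error control: another look at stability selection.
\emph{Journal of the Royal Statistical Society, Series B}, 75:55--80, 2013.

\bibitem[Wang et~al.(2020)]{WRU20}
Y.~Wang, U.~Roy, and C.~Uhler.
Learning high-dimensional Gaussian graphical models under total positivity without adjustment of tuning parameters.
In \emph{AISTATS}, PMLR 108:2698--2708, 2020. arXiv:1906.05159.

\bibitem[Ying et~al.(2023)]{YCP23}
J.~Ying, J.~V. de~M. Cardoso, and D.~P. Palomar.
Adaptive estimation of graphical models under total positivity.
In \emph{ICML}, PMLR 202, 2023.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:batch}}
\label{app:batch}

\begin{proof}
Let $q_k:=\E[\phi_k(B_k)\mid\hat X]$. Take a uniformly random ordering of $[N]$, independent of the data, and let $D_1,\dots,D_K$ be its first $K$ consecutive blocks of length $M$. Put $W:=\sum_{k=1}^K\phi_k(D_k)$.

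Each $D_k$ is a uniformly random batch, so $\E[W\mid\hat X]=\sum_kq_k$. Given the ordering, the summands of $W$ depend on disjoint sets of samples, so $W\sim\mathrm{Bin}(K,\frac12)$. Finally, the variables $\phi_k(B_k)$ are independent given $\hat X$. By $1-q\le e^{-q}$ and Jensen's inequality, the probability that they all vanish is
\[
\E\prod_{k=1}^K(1-q_k)
\ \le\ \E\,e^{-\E[W\mid\hat X]}
\ \le\ \E\,e^{-W}
\ =\ \Bigl(\frac{1+e^{-1}}2\Bigr)^K
\ \le\ e^{-K/3}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:fp}}
\label{app:fp}

The following lemma contains all that we need about a single test. The first half of its proof is the reduction of \citet{F24}, and the second is a standard Chernoff bound.

\begin{lemma}\label{lem:sign}
Fix a batch $B$, distinct nodes $i,j$, and $S\subseteq[p]\setminus\{i,j\}$ with $n:=M-|S|\ge2$. Let $\rho:=\rho_{ij\mid S}$. Then $\Pr(\hat\rho_{ij\mid S}(B)<0)$ equals $\frac12$ if $\rho=0$, and is at most $e^{-n\rho^2/2}$ if $\rho>0$.
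\end{lemma}

\begin{proof}
Let $Z$ be the $M\times|S|$ matrix of observations of $X_S$ in the batch. It has full column rank almost surely. Regressing $X_i$ and $X_j$ on $X_S$ in the population, we can write their vectors of observations as $Z\alpha+\sigma u$ and $Z\beta+\sigma'v$ with $\sigma,\sigma'>0$. Here the pairs $(u_t,v_t)$ are standard bivariate normal with correlation $\rho$, independent of each other and of $Z$.

Let $Q$ be an $n\times M$ matrix, chosen as a function of $Z$, whose rows are an orthonormal basis of the orthogonal complement of the columns of $Z$. The least squares residuals are $\sigma Q^TQu$ and $\sigma'Q^TQv$, so $\hat\rho_{ij\mid S}(B)$ has the same sign as
\[
T:=\sum_{t=1}^nU_tV_t,\qquad U:=Qu,\quad V:=Qv.
\]
Since $QQ^T=I$, the pairs $(U_t,V_t)$ are again independent and standard bivariate normal with correlation $\rho$. This holds given $Z$, and hence unconditionally.

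If $\rho=0$, then $T$ is symmetric and almost surely nonzero, so $\Pr(T<0)=\frac12$. If $\rho>0$, put $\lambda:=\rho/(1-\rho^2)$; note that $\rho<1$ because $\Sigma$ is positive definite. Given $U_t$, we have $V_t\sim\mathcal N(\rho U_t,1-\rho^2)$, and therefore
\[
\E\,e^{-\lambda U_tV_t}
=\E\,e^{(-\lambda\rho+\lambda^2(1-\rho^2)/2)U_t^2}
=\E\,e^{-\lambda\rho U_t^2/2}
=(1+\lambda\rho)^{-1/2}
=(1-\rho^2)^{1/2}.
\]
Markov's inequality gives $\Pr(T<0)\le\E\,e^{-\lambda T}=(1-\rho^2)^{n/2}\le e^{-n\rho^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fp}]
Fix a non-edge $(i,j)$ and let $S:=\adj_i(G)$. Since $K\le p-d-2$, we can fix $K$ nodes $k$ outside $S\cup\{i,j\}$. For each of them, let $\phi_k(B)$ be the indicator of $\hat\rho_{ij\mid S\cup\{k\}}(B)<0$. By \eqref{eq:markov} and Lemma~\ref{lem:sign}, each indicator has mean $\frac12$. As $KM\le N$, Lemma~\ref{lem:batch} shows that the probability that none of these $K$ tests is negative is at most $e^{-K/3}$. Summing over the at most $p^2$ ordered non-edges proves the theorem.
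\end{proof}

\section{Proof of Theorem~\ref{thm:fn}}
\label{app:fn}

Total positivity enters only through the next statement, which is Lemma~D.1 of \citet{WRU20}. We prove it by the classical method of eliminating one variable at a time.

\begin{lemma}\label{lem:mono}
For distinct $i,j$ and any $S\subseteq[p]\setminus\{i,j\}$, we have $\rho_{ij\mid S}\ge\rho_{ij\mid[p]\setminus\{i,j\}}$.
\end{lemma}

\begin{proof}
Let $\Omega$ be a precision matrix with non-positive off-diagonal entries. Marginalizing out a variable $m$ leaves the precision matrix with entries
\[
\Omega'_{rs}=\Omega_{rs}-\frac{\Omega_{rm}\Omega_{ms}}{\Omega_{mm}}\le\Omega_{rs}
\qquad(r,s\ne m).
\]
Its off-diagonal entries are again non-positive, and its diagonal entries are positive because it is positive definite. So for $m\ne i,j$, the non-negative numerator of $(-\Omega_{ij})/\sqrt{\Omega_{ii}\Omega_{jj}}$ can only increase, and the denominator can only decrease. Starting from $\Theta$ and removing the variables outside $S\cup\{i,j\}$ in turn gives the claim.
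\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fn}]
Consider a test $(i,j,S,k)$ with $(i,j)\in G$ and $|S|\le d$. Lemma~\ref{lem:mono} gives $\rho_{ij\mid S\cup\{k\}}\ge\kappa$. Conditioning on the batch and applying Lemma~\ref{lem:sign} with $n\ge M-d-1$, we see that the test is negative with probability at most $e^{-\kappa^2(M-d-1)/2}$. There are at most $p^3$ choices of $(i,j,k)$. For each there are at most $p^d$ choices of $S$, since $S$ can be listed as a sequence of length $d$ padded with copies of $i$. A union bound proves the theorem.
\end{proof}

\end{document}
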